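# How Much Restricted Isometry Does Two-Stage Millimeter Wave Channel Estimation Need? A Sharp Rank-Dependent Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sparse recovery stage of two-stage millimeter wave (mmWave) channel estimation. It recovers a matrix $X$ of rank $L$, with at most $k$ nonzero rows and columns, from $AXB^H$ by $\ell_1$ minimization. A restricted isometry property (RIP) of order $2k$ for $A$ and $B$ has been stated to suffice. We show that this is false already at rank two, and we determine the correct order. Although the decoder never uses the rank, the order depends on it. For real channels it is $\Theta(k)$ at rank one, $\Theta(k\log k)$ at rank two, $\Theta(k^{3/2-1/(2L-2)})$ at each fixed rank $L\ge3$, and $\Theta(k^{3/2})$ at unrestricted rank. For complex channels, the results for rank one, rank two and unrestricted rank are unchanged. The others hold up to logarithmic factors when the dynamic range is polynomial. We also show that the worst-case noise amplification under RIP of order $2s$ is $\Theta(1+k/\sqrt s)$ above the threshold.

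## I. Introduction

A mmWave link with analog beamforming observes its channel only through pairs of transmit and receive beams, so short training must rely on the structure of the channel. Li, Fang, Li and Wang [1] observed that clusters with angular spread make the beam space channel both sparse and low-rank. Extending a method of Bahmani and Romberg [2], they first complete the small matrix $AXB^H$ and then recover $X$ by $\ell_1$ minimization.

The second step is a Kronecker compressed sensing problem. The RIP bounds for Kronecker products in [3], [4] guarantee recovery of a $k\times k$ block when both factors have RIP of order $2k^2$. Dasarathy et al. [5] analyzed the same program for a particular random ensemble. Order $O(k)$ is enough for decoders that work one mode at a time or threshold hierarchically [6]–[8].

For the $\ell_1$ program itself, Lemma 1 of [1] states that order $2k$ is enough. Its proof follows [2]. It sorts the error into groups of $k^2$ entries and treats each group as lying in $k$ rows and $k$ columns. Sorted groups need not have this shape. To our knowledge, no valid guarantee with a fixed isometry constant and order $o(k^2)$ was known for general low-rank blocks.

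In this paper, we ask how much isometry the two codebooks need, given the number of clusters. The answer is the largest nuclear norm of the sign pattern of a rank-$L$ block. For $L\ge3$, this is $k$ times $k^{1/2-1/(2L-2)}$, the discrepancy of half-spaces in $\mathbb R^{L-1}$ found by Alexander [9] and Matoušek [10]. Links between discrepancy and matrix norms are known [11]. Our contribution is to show that this quantity governs $\ell_1$ recovery in both directions.

The sufficiency proof combines Haussler's packing bound [12], chaining as in [10], and Gordon's blending formula from surface interpolation [13]. The converse pairs a subspace with its orthogonal complement, an idea familiar from counterexamples on tensor product codes [14], [15].

Section II formulates the problem, and Section III describes the sign patterns of low-rank channels. Section IV proves the threshold and treats noise. Section V concludes.

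## II. System Model and Prior Work

In [1], a channel with $L$ clusters has the beam space form
$$X=\sum_{l=1}^L\alpha_l\beta_l^T\in\mathbb C^{N_1\times N_2},$$
where each factor has at most $p$ nonzero entries. Let $\mathcal X(k,L)$ be the set of matrices of rank at most $L$ with at most $k$ nonzero rows and at most $k$ nonzero columns. Every such channel lies in $\mathcal X(pL,L)$. Conversely, every $p\times p$ block of rank $L$ is such a channel.

The codebooks determine matrices $A\in\mathbb C^{N_Z\times N_1}$ and $B\in\mathbb C^{N_F\times N_2}$, with columns $a_i$ and $b_t$. The first stage supplies $Y$ with $\|Y-AXB^H\|_F\le\epsilon$. The second stage solves
$$\min_{\hat X}\ \|\hat X\|_1\quad\text{s.t.}\quad\|Y-A\hat XB^H\|_F\le\epsilon, \tag{1}$$
where $\|\cdot\|_1$ is the entrywise norm. We say that $X$ is *recovered* if it is the unique solution for $\epsilon=0$.

The constant $\delta_r(A)$ is the least $\delta$ such that $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $r$-sparse $x$. Throughout, $k\ge3$, $1\le L\le k$, $s\ge k$ and $0<\delta\le1/4$. Our only hypothesis on the codebooks is
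$$\delta_{2s}(A)\le\delta,\qquad\delta_{2s}(B)\le\delta. \tag{2}$$
Lemma 1 of [1] asserts recovery whenever (2) holds with $s=k$ and $\delta<0.216$.

We write $\|\cdot\|$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $\operatorname{sgn}z=z/|z|$ entrywise. The *dynamic range* of a matrix is the ratio of its largest to its smallest nonzero modulus. The letters $c,C$ denote positive absolute constants.

## III. Sign Patterns of Channels with Angular Spreads

Define
$$\nu(k,L)=\begin{cases}k,&L=1,\\ k\ln k,&L=2,\\ k^{3/2-1/(2L-2)},&L\ge3.\end{cases}$$
For complex matrices of dynamic range at most $\kappa$, put $\nu_{\mathbb C}=k$ if $L=1$, and otherwise
$$\nu_{\mathbb C}=\min\Big\{\nu(k,2L-2),\ \ L\sqrt{\ln(k\kappa)}\,(\ln k)\,\nu(k,L)\Big\}.$$

Let $S$ and $T$ index the nonzero rows and columns of $X$. A *sign pattern* of $X$ is an $S\times T$ matrix with unimodular entries that equals $\operatorname{sgn}X$ on the support of $X$.

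A *$(\Lambda,D)$-expansion* of a matrix $\Sigma$ is a finite sum $\Sigma=\sum_n\lambda_nu_nv_n^H$, with unit vectors $u_n,v_n$ and weights $\lambda_n\ge0$, such that
$$\max_t\sum_n\lambda_n|v_n(t)|\le\Lambda,\qquad\sum_n\lambda_n\le D.$$
The second condition bounds the nuclear norm. The first limits cancellation within each column.

**Lemma 1.** *Every nonzero $X\in\mathcal X(k,L)$ has a sign pattern $\Sigma$ such that both $\Sigma$ and $\Sigma^H$ have $(4\sqrt k,D)$-expansions. Here $D=C\nu(k,L)$ for real $X$, and $D=C\nu_{\mathbb C}$ for complex $X$.*

*Proof:* See Appendix A. ∎

**Lemma 2.** *There is a real $k\times k$ matrix $X_0$ of rank at most $L$, with no zero entry and dynamic range $k^{O(1)}$, such that*
$$\|\operatorname{sgn}X_0\|_*\ge cL^{-1/4}\nu(k,L).$$
*For $L=k$, the factor $L^{-1/4}$ can be omitted.*

*Proof:* See Appendix B. ∎

## IV. Threshold of the Sparse Recovery Stage

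### A. Proposed Certificate

We seek a matrix $W=A^H\Gamma B$ that equals $\Sigma$ on $S\times T$ and is small elsewhere. RIP provides two ways to extend a vector beyond $S$. One is nonlinear and controls every input. The other is linear and controls a prescribed average of inputs. Put $\theta=2\delta/\sqrt s$.

**Lemma 3.** *Suppose $\delta_{2s}(A)\le\delta$ and $|S|\le s$.*

*(i) For each unit vector $u\in\mathbb C^S$ there is $y$ with $A_S^Hy=u$, $\|y\|_2\le2$, and $|a_i^Hy|\le\theta$ for all $i\notin S$.*

*(ii) Given finitely many unit vectors $u_n$ and weights $\lambda_n\ge0$, there is a matrix $J$ with $A_S^HJ=I$, $\|J\|\le3$, and*
$$\sum_n\lambda_n|a_i^HJu_n|^2\le2\theta^2\sum_n\lambda_n\qquad\text{for all }i\notin S.$$

*Proof:* See Appendix C. ∎

We combine the two extensions so that the linear one cancels on the rows in $S$ and the columns in $T$.

**Lemma 4.** *Assume (2) and $|S|,|T|\le k$. Let $\Sigma$ be an $S\times T$ matrix with unimodular entries such that $\Sigma$ and $\Sigma^H$ have $(4\sqrt k,D)$-expansions. Then there is $\Gamma$ with $\|\Gamma\|_F\le57k$ such that $W=A^H\Gamma B$ equals $\Sigma$ on $S\times T$, and elsewhere*
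$$|W_{it}|\le\max\{4\theta\sqrt k,\ 8\theta^2D\}.$$

*Proof:* Write the two expansions as
$$\Sigma=\sum_n\lambda_nu_nv_n^H,\qquad\Sigma^H=\sum_n\lambda_n'v_n'u_n'^H.$$
Let $y_n$ be given by Lemma 3(i) for $(A,u_n)$, and $z_n$ for $(B,v_n')$. Let $J_A$ be given by Lemma 3(ii) for $A$ and all the vectors $u_n,u_n'$, with weights $\lambda_n,\lambda_n'$. Define $J_B$ in the same way from $B$ and $v_n,v_n'$. The total weight is at most $2D$. Set
$$P_A=\sum_n\lambda_ny_nv_n^H,\qquad P_B=\sum_n\lambda_n'z_nu_n'^H,$$
$$\Gamma=P_AJ_B^H+J_AP_B^H-J_A\Sigma J_B^H. \tag{3}$$
Since $A_S^HP_A=\Sigma$ and $B_T^HP_B=\Sigma^H$, we have
$$\Gamma B_T=P_A,\qquad A_S^H\Gamma=P_B^H.$$
Hence $W=\Sigma$ on $S\times T$. For $i\notin S$ and $t\in T$,
$$|W_{it}|\le\theta\sum_n\lambda_n|v_n(t)|\le4\theta\sqrt k.$$
The case $i\in S$, $t\notin T$ is symmetric.

Now let $i\notin S$ and $t\notin T$. By Cauchy–Schwarz, the first term of (3) contributes at most
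$$\theta\sum_n\lambda_n|b_t^HJ_Bv_n|\le\theta\sqrt D\sqrt{4\theta^2D}=2\theta^2D.$$
The second term obeys the same bound. The third contributes at most
$$\sum_n\lambda_n|a_i^HJ_Au_n|\,|b_t^HJ_Bv_n|\le4\theta^2D.$$

Finally, every column of $P_A$ and $P_B$ has norm at most $8\sqrt k$. Therefore $\|\Gamma\|_F\le24k+24k+9k$. ∎

### B. Theoretical Results

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ with the following properties.*

*(a) If (2) holds and $s\ge c_1\delta^2\nu(k,L)$, then every real $X\in\mathcal X(k,L)$ is recovered.*

*(b) If (2) holds and $s\ge c_1\delta^2\nu_{\mathbb C}$, then every complex $X\in\mathcal X(k,L)$ of dynamic range at most $\kappa$ is recovered.*

*(c) Suppose that*
$$s\ln(1/\delta)\le c_2L^{-1/4}\delta^2\nu(k,L).$$
*Then there are real $A,B$ satisfying (2), and a real $X\in\mathcal X(k,L)$ of dynamic range $k^{O(1)}$, such that $X$ is not a minimizer of (1) with $\epsilon=0$. For $L=k$, the factor $L^{-1/4}$ can be omitted.*

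*Proof:* We first prove sufficiency, keeping $\epsilon$ general for later use, and then construct the counterexample.

*Sufficiency.* We may assume $X\ne0$. Take $\Sigma$ from Lemma 1 and $\Gamma$ from Lemma 4. For $c_1$ large, $s\ge256\delta^2\max\{k,D\}$, so $|W_{it}|\le1/2$ outside $S\times T$.

Let $\hat X$ solve (1), and put $E=\hat X-X$. Then $\|AEB^H\|_F\le2\epsilon$. Write $E=E_0+E'$, where $E_0$ is the part on $S\times T$. Optimality gives
$$0\ge\operatorname{Re}\langle\Sigma,E_0\rangle+\|E'\|_1\ge\operatorname{Re}\langle\Gamma,AEB^H\rangle+\tfrac12\|E'\|_1.$$
Thus $\|E'\|_1\le228k\epsilon$.

Split $E'$ into groups $E_1,E_2,\dots$ of $s$ entries, in decreasing order of modulus. Then $\sum_{j\ge2}\|E_j\|_F\le\|E'\|_1/\sqrt s$. Each of $E_0+E_1,E_2,E_3,\dots$ occupies at most $2s$ rows and $2s$ columns. Applying (2) first to columns and then to rows gives
$$(1-\delta)\|E_0+E_1\|_F\le2\epsilon+(1+\delta)\sum_{j\ge2}\|E_j\|_F.$$
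Consequently,
$$\|\hat X-X\|_F\le C(1+k/\sqrt s)\,\epsilon. \tag{4}$$
Setting $\epsilon=0$ proves (a) and (b).

*Necessity.* An $m\times N$ matrix with i.i.d. $\mathcal N(0,1/m)$ entries has $\delta_{2s}\le\delta$ with probability at least $0.9$ when $m\ge C\delta^{-2}s\ln(eN/s)$ [16, Thm. 9.2]. For $N=2m$, this holds with $m=\lceil C'\delta^{-2}s\ln(1/\delta)\rceil$ and $C'$ a large constant.

Take $X_0$ from Lemma 2, and let $\Sigma=\operatorname{sgn}X_0$. For $c_2$ small, $k\le2m\le\|\Sigma\|_*$. Choose an orthogonal matrix $O$ with $\langle\Sigma,O\rangle=\|\Sigma\|_*$, and define the $2m\times2m$ matrices
$$X=\operatorname{diag}(X_0,0),\qquad E=\operatorname{diag}(O,I_{2m-k}).$$

Let $A$ be Gaussian of size $m\times2m$. Since $E$ is orthogonal, $\ker(AE)$ is a uniformly distributed $m$-dimensional subspace. Draw $B$ from the conditional law of a Gaussian matrix given that its row space is $\ker(AE)$. Then $B$ is itself Gaussian, and $AEB^T=0$. By the union bound, (2) holds with probability at least $0.8$.

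For small $\tau>0$, the feasible matrix $X-\tau E$ satisfies
$$\|X-\tau E\|_1=\|X\|_1-\tau\|\Sigma\|_*+\tau(2m-k)<\|X\|_1.$$
This proves (c). ∎

### C. Discussions

For real channels, Theorem 1 gives the following orders of magnitude.

| Rank | RIP order needed at fixed $\delta$ | Sufficient $\delta$ at order $2k$ |
|---|---|---|
| 1 | $k$ | constant |
| 2 | $k\ln k$ | $(\ln k)^{-1/2}$ |
| 3 | $k^{5/4}$ | $k^{-1/8}$ |
| 4 | $k^{4/3}$ | $k^{-1/6}$ |
| unrestricted | $k^{3/2}$ | $k^{-1/4}$ |

The middle column is sharp up to constants. The last is sharp up to a factor $\sqrt{\ln(1/\delta)}$.

For complex channels, rank one, rank two and unrestricted rank are sharp with no condition on $\kappa$. For every other fixed rank, the exponent is sharp when $\ln\kappa=k^{o(1)}$. We have not determined that exponent for unrestricted dynamic range. There, the required order lies between constant multiples of $\nu(k,L)$ and $\nu(k,2L-2)$.

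Taking $k=p$ and $s=pL$ in part (c) shows that Lemma 1 of [1] fails within its own channel model, for every fixed $L\ge2$ and all large $p$. No smaller constant in place of $0.216$ repairs it. Using the same matrix on both sides does not help either: take $\operatorname{diag}(A,B)$ and place $X$ in the upper right block.

The obstruction belongs to the joint program (1). On the same examples, $\ell_1$ minimization column by column and then row by row, as in [6], succeeds because every subproblem is $k$-sparse.

The counterexamples are asymptotic, and we do not impose constant modulus on their codebooks. Their matrices $A$ and $B$ are Gaussian but dependent. They therefore do not refute Theorem 1 of [1] for independent codebooks. They show that its proof must use more than the separate RIP of each codebook.

### D. Extension to the Noisy Case

The factor $k/\sqrt s$ in (4) cannot be removed, even for one cluster.

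**Theorem 2.** *Under the hypotheses of Theorem 1(a) or (b), every solution of (1) satisfies (4). Conversely, let $s\le\delta k^2/3$ and $\epsilon>0$. There are $A=B$ satisfying (2), a positive semidefinite $X\in\mathcal X(k,1)$, and $Y$ with $\|Y-AXB^H\|_F=\epsilon$, such that the unique solution of (1) obeys*
$$\|\hat X-X\|_F\ge\frac{\sqrt\delta}{6}\,\frac{k}{\sqrt s}\,\epsilon.$$

*Proof:* Only the converse remains. Put $n=\lceil2s/\delta\rceil$, so that $n\le3s/\delta\le k^2$. Let $q=\mathbf 1_n/\sqrt n$, $\sigma=\sqrt n/k$, and
$$A=B=\operatorname{diag}\big(I_k,\ I_n-(1-\sigma)qq^T\big).$$
Then $\delta_{2s}(A)\le2s/n\le\delta$.

Let $U$ equal $1/k$ on the leading $k\times k$ block and zero elsewhere. Let $V$ contain $q$ in the last $n$ positions of its first column and zero elsewhere. These two matrices are orthonormal, with $AUB^H=U$ and $AVB^H=\sigma V$. For any $M\ge\epsilon$, set $X=MU$, $Y=MU+\epsilon V$, and
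$$\hat X=\Big(M-\frac\epsilon{\sqrt2}\Big)U+\Big(1-\frac1{\sqrt2}\Big)\frac\epsilon\sigma V.$$
The residual of $\hat X$ is $\epsilon(U+V)/\sqrt2$, so $\hat X$ is feasible.

For $\Gamma=k(U+V)$, the matrix $A^H\Gamma B$ is one on the support of $\hat X$ and zero elsewhere. Every feasible $X'$ therefore satisfies
$$\|X'\|_1\ge\operatorname{Re}\langle\Gamma,AX'B^H\rangle\ge\langle\Gamma,Y\rangle-\epsilon\|\Gamma\|_F=\|\hat X\|_1.$$
Equality determines the residual, and hence $X'$, because $A$ is invertible. The error is at least $(1-1/\sqrt2)\epsilon k/\sqrt n$, which gives the claim. ∎

Thus, at fixed $\delta$, an error bound $O(\epsilon)$ against arbitrary noise requires RIP of order $\Theta(k^2)$.

## V. Conclusions

We determined how much restricted isometry guarantees $\ell_1$ recovery of a sparse low-rank channel from two-sided measurements. The required order rises from $k$ to $k^{3/2}$ with the rank, following the nuclear norm of the possible sign patterns. Noise amplification has a separate threshold at $k^2$. The exact exponent for complex channels of fixed rank at least three and unrestricted dynamic range remains open.

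## Appendix A: Proof of Lemma 1

For $L=1$, the sign pattern has rank one and is its own $(\sqrt k,k)$-expansion. Assume from now on that $d=L-1\ge1$.

All matrices below have at most $k$ rows and columns. Expansion parameters add under sums. They are unchanged when rows or columns are multiplied by unimodular scalars.

Call a matrix with unimodular entries *$(K,d)$-packed*, where $K\ge1$, if the following holds after some unimodular rescaling of its columns. For $0<r\le\sqrt k$, every set of columns with pairwise Euclidean distances greater than $r$ has at most $(Kk/r^2)^d$ elements.

**Step 1: A $(K,d)$-packed matrix has a $(2\sqrt k,\,C\sqrt K\,\nu(k,d+1))$-expansion.**

Let $r_j=2^{-j}\sqrt k$ and $\mathcal N_0=\{0\}$. For $j\ge1$, let $\mathcal N_j$ be a maximal $r_j$-separated set of columns. Stop at a level that contains all distinct columns. Give each $x\in\mathcal N_j$ a parent $\pi_j(x)\in\mathcal N_{j-1}$ within distance $r_{j-1}$.

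Let $T_{j,x}$ index the columns whose ancestor at level $j$ is $x$. Telescoping gives
$$\Sigma=\sum_{j\ge1}\sum_{x\in\mathcal N_j}(x-\pi_j(x))\,\mathbf 1_{T_{j,x}}^T.$$
At each level the sets $T_{j,x}$ partition the columns. Hence $\Lambda\le\sum_jr_{j-1}\le2\sqrt k$, and Cauchy–Schwarz gives
$$D\le\sum_jr_{j-1}\sqrt{k|\mathcal N_j|}\le2k\sum_{j\ge1}\min\{2^{-j}\sqrt k,\ K^{d/2}2^{j(d-1)}\}.$$
For $d=1$, the last sum is $O(\sqrt K\ln k)$. For $d\ge2$, the two expressions cross at the value $\sqrt K\,k^{1/2-1/(2d)}$. The terms decrease by a factor of at least two on either side, so the sum is at most four times this value.

**Step 2: If $Z$ is real, has rank at most $d+1$ and has no zero entry, then $\operatorname{sgn}Z$ is $(16e^2,d)$-packed.**

Flip columns so that the first row is positive. Suppose the sign vectors shattered $d+1$ rows. These cannot include the first row. Together with their negatives, the columns would then realize all sign vectors on $d+2$ rows. This is impossible, since those rows of $Z$ are linearly dependent. So the VC dimension is at most $d$.

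Haussler's theorem [12] states that a family of binary vectors of VC dimension at most $d$, with pairwise normalized Hamming distances at least $\eta\in(0,1]$, has at most $e(d+1)(2e/\eta)^d$ members. Apply it with $\eta=r^2/(4k)$, and use $e(d+1)\le(2e)^d$.

**Step 3: If $Z$ is complex, has rank at most $d+1$, no zero entry and dynamic range $\kappa$, then $\operatorname{sgn}Z$ is $(Cd^2\ln(2\kappa)\ln^2k,\ d)$-packed.**

Divide each column by its first entry. The resulting vectors $x_t$ lie in a complex affine space of dimension at most $d$. Their entries have moduli in $[1/\kappa,\kappa]$. Consider a set $\mathcal N$ of at least two columns whose sign vectors are $r$-separated.

We choose row weights by precision sampling [17]. Let $w_i^2=\lambda/\xi_i$, where $\lambda=12\ln k/r^2$ and the $\xi_i$ are independent and uniform on $(0,1)$. For a pair in $\mathcal N$, put $\Delta_i=|\operatorname{sgn}x_t(i)-\operatorname{sgn}x_{t'}(i)|$. Then
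$$\Pr(w_i\Delta_i<2\text{ for all }i)=\prod_i(1-\lambda\Delta_i^2/4)_+\le k^{-3}.$$
Also $\Pr(\min_i\xi_i<1/(4k))\le1/4$, and $\mathbb E[w_i^2;\ \xi_i\ge1/(4k)]=\lambda\ln(4k)$. By Markov's inequality and a union bound, we can fix weights such that every pair has a row with $w_i\Delta_i\ge2$, and
$$\Omega:=\sum_iw_i^2\le4k\lambda\ln(4k).$$

Since $\Delta_i\le2$, the separating rows lie in $I=\{i:w_i\ge1\}$. Project onto these coordinates. This gives an affine space $\mathcal A$ of dimension $d'$, where $1\le d'\le d$. The sets
$$\mathcal P_t=\{x\in\mathcal A:\ w_i|x(i)/x_t(i)-1|<1/2\text{ for all }i\in I\},\qquad t\in\mathcal N,$$
are disjoint, because $|\operatorname{sgn}z-1|\le2|z-1|$.

For each set $\beta\subseteq I$ of $d'$ coordinates that parametrizes $\mathcal A$, consider the measure whose density in those coordinates is
$$\prod_{i\in\beta}w_i^2|x(i)|^{-2}\,\mathbf 1\{1/(2\kappa)\le|x(i)|\le2\kappa\}.$$
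The sum $\mu$ of these measures has total mass at most $(4\pi\Omega\ln(2\kappa))^{d'}$.

Fix $t$, and consider the functionals $f_i(h)=w_ih(i)/x_t(i)$ on the direction space of $\mathcal A$. Choose $\beta$ to maximize the modulus of their determinant. By Cramer's rule, every $f_i$ is a combination of those in $\beta$ with coefficients of modulus at most one. Thus $\mathcal P_t$ contains the polydisc
$$\{x:\ |f_i(x-x_t)|<1/(2d)\text{ for all }i\in\beta\}.$$
On this polydisc, $\tfrac12\le|x(i)/x_t(i)|\le\tfrac32$, so $\mu(\mathcal P_t)\ge(\pi/(9d^2))^{d'}$. Therefore $|\mathcal N|\le(36d^2\Omega\ln(2\kappa))^{d}$, as required.

**Step 4: Removal of zeros.**

Let $X_0$ be the $S\times T$ block of $X$, scaled so that its nonzero moduli lie in $[1,\kappa]$. Put
$$Z=X_0(I+\tau G),\qquad\tau=1/(4k^2\kappa),$$
where $G$ is standard Gaussian over the field of $X$. Then $\operatorname{rank}Z\le L$. Each entry of $Z-X_0$ is Gaussian with standard deviation between $\tau$ and $\tau\kappa\sqrt k$.

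Almost surely $Z$ has no zero entry. By Chebyshev's inequality, with probability at least $3/4$ all entries of $Z-X_0$ have modulus at most $1/(2\sqrt k)$. In the complex case, the Gaussian density bound shows that with probability at least $3/4$ all $|Z_{it}|\ge\tau/(2k)$. Fix an outcome with these properties. In the complex case, $Z$ has dynamic range at most $16k^3\kappa^2$.

Let $\Sigma$ equal $\operatorname{sgn}X_0$ on the support of $X_0$, and $\operatorname{sgn}Z$ elsewhere. In the real case $\Sigma=\operatorname{sgn}Z$. Steps 1 and 2, applied to $Z$ and $Z^T$, then prove the lemma.

In the complex case, $\Sigma-\operatorname{sgn}Z$ has entries of modulus at most $1/\sqrt k$. Expanding column by column, it and its adjoint have $(1,k)$-expansions. Steps 1 and 3 now give the second bound in the definition of $\nu_{\mathbb C}$.

**Step 5: The bound $\nu(k,2L-2)$.**

Write $Z=UV^T$ with $L$ columns in each factor. After a generic change of basis, all $U_{i1}$ and all $V_{t2}$ are nonzero. Rescaling rows and columns, we may assume
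$$Z_{it}=V_{t1}+U_{i2}+\sum_{l\ge3}U_{il}V_{tl}.$$
Hence $\operatorname{Re}(e^{-\mathrm i\phi}Z)$ has real rank at most $2L-2$. It has no zero entry for all but finitely many $\phi\in[0,2\pi)$. The identity
$$\operatorname{sgn}Z=\frac14\int_0^{2\pi}e^{\mathrm i\phi}\operatorname{sgn}\operatorname{Re}(e^{-\mathrm i\phi}Z)\,d\phi$$
writes $\operatorname{sgn}Z$ as a finite combination of real sign patterns, with coefficients of total modulus at most $\pi/2$.

By Steps 1 and 2, $\operatorname{sgn}Z$ and its adjoint have $(\pi\sqrt k,\,C\nu(k,2L-2))$-expansions. Adding the correction from Step 4 finishes the proof, since $\pi\sqrt k+1\le4\sqrt k$. ∎

## Appendix B: Proof of Lemma 2

For $L=1$, use the all-ones matrix.

For $L=2$, let $(X_0)_{it}=i-t+1/2$. Let $R$ be the cyclic shift with its wrap-around entry negated, so that $R^k=-I$. Then
$$\operatorname{sgn}X_0=I+R+\dots+R^{k-1}=2(I-R)^{-1}.$$
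Its singular values are $1/\sin(\pi(2j-1)/(2k))\ge k/(\pi j)$ for $1\le j\le k$. Their sum is at least $k\ln k/\pi$.

For $L\ge3$, put $d=L-1$ and $Q=\lceil L(8k)^{2/d}/2\rceil\le8Lk^{2/d}$. Independent uniform unit vectors $x,x'\in\mathbb R^L$ satisfy
$$\mathbb E\langle x,x'\rangle^{2Q}=\prod_{j=0}^{Q-1}\Big(1-\frac d{2j+L}\Big)\le\Big(\frac L{2Q+L}\Big)^{d/2}\le\frac1{8k}.$$
Draw $2k$ such vectors. By Markov's inequality, some outcome contains $k$ vectors $x_1,\dots,x_k$ with
$$\sum_{i'\ne i}\langle x_i,x_{i'}\rangle^{2Q}\le1/2\qquad\text{for every }i.$$
The matrices $G_q=[\langle x_i,x_{i'}\rangle^{2q+1}]$ are positive semidefinite. For $q\ge Q$, diagonal dominance gives $G_q\succeq I/2$.

For a standard Gaussian $g\in\mathbb R^L$, let $\sigma(g)_i=\operatorname{sgn}\langle x_i,g\rangle$. The arcsine law for Gaussian signs, together with $\binom{2q}q4^{-q}\ge1/(2\sqrt q)$, gives
$$\mathbb E\,\sigma\sigma^T=\frac2\pi\sum_{q\ge0}\frac{\binom{2q}q}{4^q(2q+1)}\,G_q\succeq2\eta I,\qquad\eta=\frac1{6\pi\sqrt Q}.$$

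Call $g$ *good* if all $|\langle x_i,g\rangle|$ lie in $[\tau,1/\tau]$, where $\tau=\eta/(2k^2)$. This fails with probability at most $2k\tau=\eta/k$. Since $\|\sigma\sigma^T\|=k$, we obtain $\mathbb E[\sigma\sigma^T;\ g\text{ good}]\succeq\eta I$.

We can therefore choose good vectors $g_1,\dots,g_k$ in turn so that $\sigma(g_t)$ has squared distance at least $\eta(k-t+1)$ from the span of its predecessors. Set $(X_0)_{it}=\langle x_i,g_t\rangle$. This matrix has rank at most $L$ and dynamic range at most $\tau^{-2}=k^{O(1)}$.

The distances just chosen are the diagonal entries of the triangular factor in the QR factorization of $\operatorname{sgn}X_0$. Hence
$$\|\operatorname{sgn}X_0\|_*\ge\sum_{t=1}^k\sqrt{\eta t}\ge\tfrac23\sqrt\eta\,k^{3/2}\ge cL^{-1/4}k^{3/2-1/(2d)}.$$
For $L=k$, apply the same greedy selection to uniform sign vectors, with $\eta=1$, and take the resulting sign matrix as $X_0$. ∎

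## Appendix C: Proof of Lemma 3

(i) We begin with the standard estimate of Candès [18]. Given $h$, divide $S^c$ into sets $S_1,S_2,\dots$ of size $s$, in decreasing order of $|h_i|$. Put $g=h_{S\cup S_1}$. Then
$$(1-\delta)\|g\|_2^2\le|\langle Ag,Ah\rangle|+\sum_{j\ge2}|\langle Ag,Ah_{S_j}\rangle|\le\|g\|_2\Big(\sqrt{1+\delta}\,\|Ah\|_2+\frac{\sqrt2\,\delta}{\sqrt s}\|h_{S^c}\|_1\Big).$$
Since $\delta\le1/4$, it follows that
$$\|h_S\|_2\le2\|Ah\|_2+\theta\|h_{S^c}\|_1.$$
The functional $(Ah,h_{S^c})\mapsto u^Hh_S$ is thus well defined and bounded by the right side. By the Hahn–Banach theorem, it equals $y^HAh-w^Hh_{S^c}$ for some $y,w$ with $\|y\|_2\le2$ and $\|w\|_\infty\le\theta$. This says that $A_S^Hy=u$ and $A_{S^c}^Hy=w$.

(ii) If $S^c$ is empty, take $J=A_S(A_S^HA_S)^{-1}$. Otherwise, let $\mu$ be a probability vector on $S^c$. The minimizer of
$$\tfrac14\|y\|_2^2+\theta^{-2}\sum_{i\notin S}\mu_i|a_i^Hy|^2\qquad\text{subject to }A_S^Hy=u$$
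is a linear function $J_\mu u$ of $u$. By (i), the minimum is at most $2\|u\|_2^2$. Hence $\|J_\mu\|\le\sqrt8<3$, and
$$F(J,\mu):=\sum_{i\notin S}\mu_i\sum_n\lambda_n|a_i^HJu_n|^2\le2\theta^2\sum_n\lambda_n\qquad\text{at }J=J_\mu.$$
The function $F$ is linear in $\mu$ and convex in $J$ on the compact convex set $\{J:A_S^HJ=I,\ \|J\|\le3\}$. The minimax theorem gives a single $J$ that satisfies the bound for every $\mu$. Taking point masses proves (ii). ∎
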